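# A SHORT PROOF THAT RENEGAR'S ALGORITHM FOR LINEAR PROGRAMS WITH APPROXIMATE DATA IS FULLY EFFICIENT

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

**1.1** This note gives a short proof of the main theorem of Renegar [8]. The theorem concerns linear programs with constraints $Ax\le b$, $x\ge 0$ whose coefficients are known only approximately. It says that a certain polynomial-time algorithm certifies an approximate optimal solution once the data is accurate enough. Up to a factor polynomial in the dimensions, the relative accuracy required is a fixed power of the accuracy that is unavoidable.

The power obtained in [8] is 6. Our argument gives 2, with a factor independent of the dimensions. For this algorithm the power 2 cannot be lowered.

**1.2** We first recall the setting. An *instance* $d=(A,b,c)$, where $A$ is a real $m\times n$ matrix and $m,n\ge1$, stands for the pair

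$$\max\{c^Tx;\ Ax\le b,\ x\ge0\},\qquad \min\{b^Ty;\ A^Ty\ge c,\ y\ge0\}.$$

The two feasible regions are $\mathrm{Feas}(d)$ and $\mathrm{DualFeas}(d)$. The primal optimal set is $\mathrm{Opt}(d)$ and the optimal value is $k(d)$. Distances between instances are measured by $\|d\|_\infty$, the largest absolute value of a coefficient, and "within $r$" means at distance at most $r$. We write $e$ for a vector of ones and $e_j$ for the $j$th unit vector.

Let $d\neq0$ be the true instance. There are three tasks: to decide primal feasibility, to decide whether an optimal solution exists, and to approximate one. Each has a condition measure.

Let $C_P(d)$ be $\|d\|_\infty$ divided by the distance from $d$ to the set of instances whose primal feasibility status differs from that of $d$. Define $C_D(d)$ likewise for the dual, and let $C_{PD}(d):=\max\{C_P(d),C_D(d)\}$. For real $\epsilon\ge0$ let

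$$s(d,\epsilon):=\sup\{\delta;\ \exists\tilde x\text{ s.t. }\|d'-d\|_\infty<\delta\Rightarrow\exists x'\in\mathrm{Opt}(d')\text{ with }\|x'-\tilde x\|_\infty\le\epsilon\},$$

and $C(d,\epsilon):=\|d\|_\infty/s(d,\epsilon)$. Division by zero gives $\infty$. We have

$$1\le C_{PD}(d)\le C(d,\epsilon). \tag{1.1}$$

The first inequality holds because the zero instance is feasible and is a limit of infeasible instances. The second holds because an instance with an optimal solution is primal and dual feasible.

**1.3** An algorithm sees only rational data $\bar d=(\bar A,\bar b,\bar c)$ and a rational number $\bar\delta$ with $\|\bar d-d\|_\infty<\bar\delta$. It gives one of five replies:

A) An optimal solution exists within $\ell_\infty$-distance $\bar\epsilon$ of $\bar x$. (The algorithm supplies $\bar x$ and $\bar\epsilon\in[0,\infty]$.)

B) The instance is unbounded.

C) The instance is infeasible.

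D) The instance is feasible; nothing more is claimed.

E) Nothing is claimed.

The algorithm is *fully efficient* if it meets three requirements.

I. *Correctness.* Its reply is true of every instance within $\bar\delta$ of $\bar d$.

II. *Computational efficiency.* Its running time is polynomial in the bit-length of $\bar d,\bar\delta$.

III. *Data efficiency.* For some constants $E_i$ and polynomials $p_i(m,n)$, and for all $d,\bar d,\bar\delta,\epsilon$ as above,

$$\frac{\bar\delta}{\|d\|_\infty}\le\frac1{p_1C_P(d)^{E_1}}\ \Rightarrow\ \text{the reply is A, B, C or D}, \tag{1.2}$$

$$\frac{\bar\delta}{\|d\|_\infty}\le\frac1{p_2C_{PD}(d)^{E_2}}\ \Rightarrow\ \text{the reply is A, B or C}, \tag{1.3}$$

$$\frac{\bar\delta}{\|d\|_\infty}\le\frac1{p_3C(d,\epsilon)^{E_3}}\ \Rightarrow\ \text{the reply is A, with }\bar\epsilon\le\epsilon. \tag{1.4}$$

Theorem 4.3 of [8] states that the algorithm recalled in Section 3 is fully efficient. All of the difficulty is in (1.4). Propositions 4.1 and 4.2 of [8] show, for an absolute constant $K>0$ and $0<\rho\le1$, that

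$$\frac{\bar\delta}{\|d\|_\infty}\le\frac{K}{nC_{PD}(d)^3C(d,\epsilon)^3}\Rightarrow\bar\epsilon\le\epsilon,\qquad
\frac{\bar\delta}{\|d\|_\infty}\le\frac{K\rho}{nC_{PD}(d)^3C(d,\epsilon)^2}\Rightarrow\bar\epsilon\le(1+\rho)\epsilon .$$

For the same algorithm we prove in Section 4 that

$$\frac{\bar\delta}{\|d\|_\infty}\le\frac1{400\,C(d,\epsilon)^2}\ \Rightarrow\ \text{the reply is A, with }\bar\epsilon\le\epsilon. \tag{1.5}$$

By (1.1), this contains both of Renegar's estimates. Section 5 shows that the algorithm admits no exponent below 2. We claim no lower bound for other algorithms.

**1.4** The algorithm computes the radius of a polyhedron $P$ containing the optimal solutions of all instances compatible with the input. The task is to show that $P$ is not too large.

Renegar's proof goes through the optimal value. It bounds the sizes of primal and dual solutions, deduces a Lipschitz estimate for $k(d)$, and converts this into a bound on $P$ that is off by a factor $1+\rho$. It then removes the factor by studying how $C(d,\epsilon)$ varies with $\epsilon$. The argument occupies fourteen intermediate statements.

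We use a backward error argument instead. When $\|d\|_\infty=1$, every point of $P$ becomes, after a few small coordinates are set to zero, an *exact* optimal solution of an instance within $O(\sqrt{\bar\delta})$ of $d$. Such solutions are what $C(d,\epsilon)$ controls. The proof consists of this fact and two brief lemmas. It needs no bound on the size of solutions, no perturbation estimate for $k(d)$, and no comparison between different values of $\epsilon$.

Several ingredients have antecedents. The algorithm and the observations in Section 3 are Renegar's. Lemma 2.1 tilts the objective along a coordinate, as does [8, Lemma 4.7], and Lemma 2.2 is a dimension-free variant of the device in [8, Lemma 4.9].

The backward error argument draws on game theory. Viewing a linear program as a matrix game is classical; cf. Gale, Kuhn and Tucker [5]. Discarding poor strategies from an approximate equilibrium, at the cost of a square root in the error, is how Daskalakis, Goldberg and Papadimitriou [3] and Chen, Deng and Teng [2] obtain "well-supported" equilibria. Balcan and Braverman [1] show that these are exact equilibria of perturbed bimatrix games. Correcting one matrix to fit both a left and a right vector is familiar from eigenvalue problems; cf. Kahan, Parlett and Jiang [6]. What we add is a way to apply these ideas to the points of $P$ with estimates that do not deteriorate as the solutions or the optimal value grow. No result from these papers is assumed.

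Vera [10] extended Renegar's results to other forms of constraints, and Filipowski [4] treated matrices with known zero entries. We do not consider those settings. We know of no earlier simplification of the proof in [8], nor of an earlier proof of (1.5).

## 2. Two Ways of Moving an Optimal Solution

We rely on the following form of linear programming duality [9]. An instance has an optimal solution if and only if it is primal and dual feasible, and then its dual has an optimal solution of the same value. A primal feasible, dual infeasible instance is unbounded. For $x\in\mathrm{Feas}(d)$ and $y\in\mathrm{DualFeas}(d)$ the following are equivalent:

* $x$ and $y$ are both optimal;
* $b^Ty\le c^Tx$;
* $y^T(b-Ax)=0=x^T(A^Ty-c)$ (complementary slackness).

The definition of $s(d,\epsilon)$ places one optimal solution of each nearby instance in a cube. In fact the cube holds all of them.

**Lemma 2.1.** *Assume $0\le r<s(d,\epsilon)$. There is a vector $\ell\ge0$ such that the cube*

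$$Q:=\{u;\ \ell\le u\le\ell+2\epsilon e\}$$

*contains $\mathrm{Opt}(d')$ for every $d'$ within $r$ of $d$.*

*Proof.* Choose $\delta>r$ and $\tilde x$ as in the definition of $s(d,\epsilon)$. Let $d'=(A',b',c')$ be within $r$ of $d$, let $u\in\mathrm{Opt}(d')$, and fix $j$. For $0<|t|<\delta-r$, the instance $(A',b',c'+te_j)$ has an optimal solution $u'$ with $\|u'-\tilde x\|_\infty\le\epsilon$. The feasible region is unchanged, so

$$c'^Tu'\le c'^Tu\quad\text{and}\quad (c'+te_j)^Tu'\ge(c'+te_j)^Tu.$$

Hence $tu_j\le tu'_j$. Using both signs of $t$ gives $|u_j-\tilde x_j|\le\epsilon$. Since $u\ge0$, we may take $\ell_j:=\max\{0,\tilde x_j-\epsilon\}$. □

The second lemma will show that the cube cannot be very small if it contains a nonzero optimal solution. For any vector $u$ put

$$N(u):=1+\|u\|_1.$$

**Lemma 2.2.** *Assume $0\ne u\in\mathrm{Opt}(d')$ and $0<\tau<1$, and let $t:=\tau N(u)/(1-\tau)$. For some $j$, the point $u+te_j$ is optimal for an instance within $\tau\|d'\|_\infty$ of $d'$.*

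*Proof.* Choose $j$ with $u_j>0$, and let $y$ be dual optimal for $d'=(A',b',c')$. Let $a:=A'e_j$ and $\alpha:=c'^Te_j$. Complementary slackness gives $a^Ty=\alpha$. Define

$$u'':=u+te_j,\qquad (A'',b'',c''):=(A'-\tau ae^T,\ b'+\tau a,\ c'-\tau\alpha e).$$

Since $\tau N(u'')=t$ and $a^Ty=\alpha$, we have

$$b''-A''u''=b'-A'u,\qquad A''^Ty-c''=A'^Ty-c'.$$

Both slack vectors are unchanged, and $u''$ has the same support as $u$. So $u''$ and $y$ are feasible and complementary for the new instance. □

## 3. The Algorithm and Its Easy Properties

From the input form the two extreme instances

$$d_1=(A_1,b_1,c_1):=(\bar A+\bar\delta ee^T,\ \bar b-\bar\delta e,\ \bar c-\bar\delta e),$$
$$d_2=(A_2,b_2,c_2):=(\bar A-\bar\delta ee^T,\ \bar b+\bar\delta e,\ \bar c+\bar\delta e).$$

Renegar's algorithm gives the first reply that applies in the following list.

(1) If $d_2$ is primal infeasible, reply C.

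(2) If $d_1$ is primal infeasible, reply E.

(3) If $d_1$ is dual infeasible, reply B.

(4) If $d_2$ is dual infeasible, reply D.

(5) Reply A, where $\bar x$ and $\bar\epsilon$ are the center and radius of a smallest closed $\ell_\infty$-ball containing

$$P:=\{x\in\mathrm{Feas}(d_2);\ c_2^Tx\ge k(d_1)\}.$$

If $P$ is unbounded, take $\bar x=0$ and $\bar\epsilon=\infty$.

*Correctness.* Let $d'$ be within $\bar\delta$ of $\bar d$. Because all variables are non-negative,

$$\begin{gathered}\mathrm{Feas}(d_1)\subseteq\mathrm{Feas}(d')\subseteq\mathrm{Feas}(d_2),\\ \mathrm{DualFeas}(d_2)\subseteq\mathrm{DualFeas}(d')\subseteq\mathrm{DualFeas}(d_1).\end{gathered} \tag{3.1}$$

This justifies replies B, C and D. If step 5 is reached, it also shows that every such $d'$, including $d_1$ and $d_2$, has an optimal solution. As $c_1\le c'\le c_2$, each $x\in\mathrm{Opt}(d')$ satisfies $c_2^Tx\ge k(d')\ge k(d_1)$. Thus $x\in P$, which justifies reply A.

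*Computational efficiency.* Rational linear programs can be solved in time polynomial in their bit-length [7, 9]. The algorithm needs four feasibility tests, the value $k(d_1)$, and the least and greatest value of each coordinate on $P$. Then $\bar x$ consists of the midpoints of these $n$ ranges, and $\bar\epsilon$ is half the length of the longest.

*The first two tasks.* Note that

$$\|d_1-d\|_\infty<2\bar\delta,\qquad\|d_2-d\|_\infty<2\bar\delta. \tag{3.2}$$

If $2\bar\delta\le\|d\|_\infty/C_P(d)$, then $d_1$ and $d_2$ have the same primal feasibility status, which rules out reply E. If $2\bar\delta\le\|d\|_\infty/C_{PD}(d)$, they also have the same dual feasibility status, which rules out reply D. So (1.2) and (1.3) hold with $E_1=E_2=1$ and $p_1=p_2=2$.

## 4. The Third Task

**4.1** Multiplying $d$, $\bar d$ and $\bar\delta$ by one positive number changes neither the tests of the algorithm, nor $P$, nor the condition measures. Rationality plays no further role, so we may normalize $\|d\|_\infty=1$.

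Here is the backward error statement.

**Proposition 4.1.** *Assume that $\|d\|_\infty=1$, that $\tau:=2\sqrt{\bar\delta}\le1/10$, and that the algorithm reaches step 5. For each $x\in P$ there is a vector $\hat x$, obtained from $x$ by setting some (possibly no) coordinates to zero, such that*

$$\|x-\hat x\|_1\le\tau N(x)$$

*and $\hat x$ is optimal for an instance within $7\tau$ of $d$.*

We postpone its proof to Section 4.3 and first deduce the theorem.

**Theorem 4.2.** *For linear programs $\max\{c^Tx;\ Ax\le b,\ x\ge0\}$, the algorithm of Section 3 is fully efficient. One may take $E_1=E_2=1$, $p_1=p_2=2$, $E_3=2$ and $p_3=400$.*

**4.2** *Proof of Theorem 4.2 from Proposition 4.1.* Only (1.5) remains. Let $\|d\|_\infty=1$ and $\tau:=2\sqrt{\bar\delta}>0$. The hypothesis of (1.5), together with (1.1), gives

$$10\tau\le s(d,\epsilon)\le1.$$

By (3.2), $d_1$ and $d_2$ are within $\tau$ of $d$. They therefore have optimal solutions, and the algorithm reaches step 5. Let $Q$ be the cube of Lemma 2.1 for $r=9\tau$. It has radius $\epsilon$, so it suffices to show $P\subseteq Q$.

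If $k(d_1)=k(d_2)$ then $P=\mathrm{Opt}(d_2)\subseteq Q$. So assume $k(d_1)\ne k(d_2)$. Let $x\in P$ and take $\hat x$ from Proposition 4.1. Then $\hat x\in Q$ and $N(\hat x)\ge(1-\tau)N(x)$.

There is a vector $u\neq 0$ with $N(u)\ge N(\hat x)$ that is optimal for an instance within $7\tau$ of $d$. Indeed, if $\hat x\ne0$ take $u=\hat x$. If $\hat x=0$, take an optimal solution of one of $d_1,d_2$ whose optimal value is not zero.

By Lemma 2.2, some point $u+te_j$ is optimal for an instance within $7\tau+\tau(1+7\tau)\le9\tau$ of $d$. Both $u$ and $u+te_j$ lie in $Q$, so

$$2\epsilon\ \ge\ t\ =\ \frac{\tau N(u)}{1-\tau}\ \ge\ \tau N(x)\ \ge\ \|x-\hat x\|_1. \tag{4.1}$$

Now $x\ge\hat x\ge\ell$. For each coordinate $i$, either $x_i=\hat x_i\le\ell_i+2\epsilon$, or $\hat x_i=0$, in which case (4.1) gives $x_i\le2\epsilon\le\ell_i+2\epsilon$. Hence $x\in Q$. □

**4.3** *Proof of Proposition 4.1.* Put $\delta:=2\bar\delta=\tau^2/2$, so that $d_1$ and $d_2$ are within $\delta$ of $d$, and $\delta\le\tau$. We find a dual partner for $x$, discard the coordinates that have large slack, and absorb the remaining error into the data.

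*A dual partner.* Let $v:=c_2^Tx$. Since $x\in P$, we have $k(d_1)\le v\le k(d_2)$. Let $y^{(1)}$ and $y^{(2)}$ be dual optimal for $d_1$ and $d_2$. As $(b^\circ,y)$ runs along the segment from $(b_1,y^{(1)})$ to $(b_2,y^{(2)})$, the product $y^Tb^\circ$ passes continuously from $k(d_1)$ to $k(d_2)$. Fix a point of the segment where $y^Tb^\circ=v$. Then $\|b^\circ-b\|_\infty\le\delta$, and $y\in\mathrm{DualFeas}(d_1)$ by (3.1) and convexity.

Define

$$M:=\begin{pmatrix}A&-b\\-c^T&v\end{pmatrix},\qquad\xi:=\begin{pmatrix}x\\1\end{pmatrix},\qquad\eta:=\begin{pmatrix}y\\1\end{pmatrix},\qquad X:=N(x),\qquad Y:=N(y),$$

and consider the slack vectors

$$w:=-M\xi=\begin{pmatrix}b-Ax\\c^Tx-v\end{pmatrix},\qquad z:=M^T\eta=\begin{pmatrix}A^Ty-c\\v-b^Ty\end{pmatrix}.$$

The relations $A_2x\le b_2$, $c_2^Tx=v$, $A_1^Ty\ge c_1$ and $y^Tb^\circ=v$ involve data within $\delta$ of the true data. Consequently

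$$w\ge-\delta Xe,\qquad z\ge-\delta Ye,\qquad|w_{m+1}|\le\delta X,\qquad|z_{n+1}|\le\delta Y. \tag{4.2}$$

*Discarding coordinates.* Let

$$I:=\{i;\ w_i>\tau X\},\qquad J:=\{j;\ z_j>\tau Y\}.$$

By (4.2), $m+1\notin I$ and $n+1\notin J$. Write $w_I$ for the vector that agrees with $w$ on $I$ and is zero elsewhere, and similarly $\eta_I$, $z_J$, $\xi_J$. From the definitions of $w$ and $z$, and from (4.2),

$$0=\eta^Tw+\xi^Tz\ \ge\ \tau X\|\eta_I\|_1+\tau Y\|\xi_J\|_1-2\delta XY.$$

Since $2\delta=\tau^2$, it follows that

$$\|\xi_J\|_1\le\tau X,\qquad\|\eta_I\|_1\le\tau Y. \tag{4.3}$$

Define $\hat x$ and $\hat y$ by

$$\hat\xi:=\xi-\xi_J=\begin{pmatrix}\hat x\\1\end{pmatrix},\qquad\hat\eta:=\eta-\eta_I=\begin{pmatrix}\hat y\\1\end{pmatrix}.$$

Then $\|x-\hat x\|_1\le\tau N(x)$, as required. Moreover $\hat X:=e^T\hat\xi\ge(1-\tau)X$ and $\hat Y:=e^T\hat\eta\ge(1-\tau)Y$.

*Correcting the data.* Define vectors $f$ and $g$ by

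$$\hat Xf:=M\hat\xi+w_I=-(w-w_I)-M\xi_J,$$
$$\hat Yg:=M^T\hat\eta-z_J=(z-z_J)-M^T\eta_I.$$

By (4.2) and the choice of $I$, we have $\|w-w_I\|_\infty\le\tau X$. The columns of $M$ indexed by $J$ do not contain $v$, so their entries are at most 1 in absolute value, and (4.3) gives $\|M\xi_J\|_\infty\le\tau X$. The same reasoning applies to $g$. Thus

$$\|f\|_\infty,\ \|g\|_\infty\le\frac{2\tau}{1-\tau}.$$

Let $\gamma:=\hat\eta^TM\hat\xi/(\hat X\hat Y)$. Since $\hat\eta^Tw_I=0=\hat\xi^Tz_J$, we have

$$\hat\eta^Tf=\gamma\hat Y,\qquad\hat\xi^Tg=\gamma\hat X. \tag{4.4}$$

In particular $\gamma$ is a weighted average of the entries of $f$, so $|\gamma|\le\|f\|_\infty$. Define $d'=(A',b',c')$ and $v'$ by

$$\begin{pmatrix}A'&-b'\\-c'^T&v'\end{pmatrix}=M':=M-fe^T-eg^T+\gamma ee^T.$$

Then $\|d'-d\|_\infty\le6\tau/(1-\tau)\le7\tau$. By (4.4),

$$M'\hat\xi=M\hat\xi-\hat Xf=-w_I\le0,\qquad M'^T\hat\eta=M^T\hat\eta-\hat Yg=z_J\ge0.$$

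Written out, these inequalities say

$$A'\hat x\le b',\qquad A'^T\hat y\ge c',\qquad b'^T\hat y\le v'\le c'^T\hat x.$$

As $\hat x,\hat y\ge0$, we conclude that $\hat x\in\mathrm{Opt}(d')$. □

## 5. A Small Example

The square root in Proposition 4.1 loses nothing in the exponent, as one constraint and two variables suffice to show.

**Proposition 5.1.** *For the algorithm of Section 3, implication (1.4) fails for every $E_3<2$, even if $p_3$ may be any positive function of $m$, $n$ and $C_{PD}(d)$.*

*Proof.* For rational $0<\sigma\le1/2$, let $d$ be the instance

$$\max\{x_1+(1-\sigma)x_2;\ x_1+x_2\le1,\ x\ge0\},$$

and let $\epsilon:=\sigma/2$. Every instance at distance less than $\|d\|_\infty=1$ from $d$ has a positive matrix and a positive right-hand side, so it is primal and dual feasible. Hence $C_{PD}(d)=1$.

Let $h:=\sigma/8$ and consider any instance within $h$ of $d$. The ratio of objective coefficient to constraint coefficient is at least $(1-h)/(1+h)\ge1-2h$ for $x_1$, and at most $(1-7h)/(1-h)\le1-6h$ for $x_2$. The optimal solution therefore has $x_2=0$ and $|x_1-1|\le2h/(1-h)\le\epsilon$. Thus $C(d,\epsilon)\le8/\sigma$.

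Now run the algorithm on $\bar d=d$ and $\bar\delta=\sigma^2$. It reaches step 5, and $k(d_1)\le1-\bar\delta$. The points $(1,0)$ and $(1-2\sigma,2\sigma)$ are feasible for $d_2$, with objective values $1+\bar\delta$ and $1-\bar\delta$. Both lie in $P$, so $\bar\epsilon\ge\sigma>\epsilon$.

On the other hand, $p_3$ does not depend on $\sigma$. If $0\le E_3<2$, then $\sigma^2\le(\sigma/8)^{E_3}/p_3$ for all small $\sigma$, so the hypothesis of (1.4) holds while its conclusion fails. By (1.1), lowering $E_3$ further only weakens the hypothesis. □
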